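# ADVERSARIALLY ROBUST CONFORMAL PREDICTION BEYOND THE MONTE CARLO RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomly smoothed conformal prediction (Gendler et al., 2022) keeps its coverage under $\ell_2$-bounded attacks, provided that a Gaussian expectation is computed exactly. Existing methods that approximate its sets with $m$ forward passes must pad the threshold by a slack of order $m^{-1/2}$. We reduce the slack to order $1/m$, up to logarithms, once $m$ exceeds the input dimension $d$ by a polylogarithmic factor. The result holds for every bounded score and every data distribution. The idea is that the smoothing certificate is tight only for halfspaces. A score far from a halfspace leaves room in the certificate to absorb the sampling error, and a score close to one can be integrated much more accurately than by plain Monte Carlo. We also prove a matching lower bound. For attack radius $\delta$, noise level $\sigma\ge\delta$, and a fixed number of labels, the optimal number of passes for slack $\eta$ is $\min\{\eta^{-2},\,d+\sigma/(\delta\eta)\}$, up to logarithms.

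## 1 INTRODUCTION

A classifier used in a safety-critical system should report its uncertainty in a way that survives tampering with the input. Conformal prediction (Vovk et al., 2005) solves the problem when there is no tampering. Given exchangeable pairs $(X_i,Y_i)\in\mathbb R^d\times\mathcal Y$, with $\mathcal Y=\{1,\dots,L\}$, it uses $n$ of them to build a set that contains the next label with probability at least $1-\alpha$. If an attacker replaces the test input by $\tilde X_{n+1}$ with $\|\tilde X_{n+1}-X_{n+1}\|_2\le\delta$, the requirement becomes

$$\mathbb P\big[Y_{n+1}\in\mathcal C_\delta(\tilde X_{n+1})\big]\ge1-\alpha. \tag{1}$$

Gendler et al. (2022, Theorem 1 and Corollary 1) achieve (1) by smoothing the score with Gaussian noise, a method called RSCP. Their guarantee concerns the exact expectation, and they leave the effect of finite sampling open. Yan et al. (2024) close this gap with Hoeffding's inequality, and Zargarbashi & Bojchevski (2025) tighten the correction with binomial intervals. Both corrections have order $m^{-1/2}$ for $m$ forward passes. That rate looks unavoidable, because it is the worst-case rate for estimating the smoothed score.

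However, reproducing the RSCP guarantee turns out to be easier than estimating the RSCP score. We make two contributions.

(i) We introduce **H**alfspace-**C**orrected **C**onformal **P**rediction (HCCP). It satisfies (1), and with high probability its sets lie inside the exact RSCP sets padded by a slack $\eta$. For fixed $\delta/\sigma$ it uses $\tilde O(d+1/\eta)$ passes per score, compared with $\tilde O(1/\eta^2)$ before. This is a worst-case budget, and no margin or density condition is placed on the scores.

(ii) We prove that the better of these two budgets is optimal up to logarithms among all black-box procedures. We also prove that any procedure that sees only score values under i.i.d. Gaussian noise needs $\Omega(1/\eta^2)$ passes, whatever confidence bounds it uses.

## 2 CONFORMAL PREDICTION

We work with split conformal prediction. A measurable non-conformity score $S:\mathbb R^d\times\mathcal Y\to[0,1]$ has been fitted on separate data and is regarded as fixed. A forward pass at $z$ returns $(S(z,y))_{y\in\mathcal Y}$. A standard example is the HPS score $S(z,y)=1-\hat f(z)_y$, where $\hat f(z)$ is a vector of class probabilities. The calibration pairs $(X_i,Y_i)_{i\le n}$ and the clean test pair are exchangeable.

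Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $Z\sim\mathcal N(0,I_d)$, and put

$$g(x,y)=\mathbb E\,S(x+\sigma Z,y),\qquad \rho=\delta/\sigma>0,\qquad \psi(s)=\Phi\big(\Phi^{-1}(s)+\rho\big),$$

with $\psi(0)=0$ and $\psi(s)=1$ for $s\ge1$. RSCP rests on the inequality (Salman et al., 2019, Lemma 2)

$$g(x',y)\le\psi\big(g(x,y)\big)\qquad\text{for }\|x'-x\|_2\le\delta. \tag{2}$$

Following Yan et al. (2024), we reserve a probability $\beta\in(0,\alpha)$ for sampling failures. Let $k=\lceil(1-\alpha+\beta)(n+1)\rceil$, assume $k\le n$, and let $Q$ be the $k$th smallest of the values $g(X_i,Y_i)$, $i\le n$. The RSCP set *with slack* $\eta$ is

$$\mathcal C^{\eta}(x)=\big\{y:\ g(x,y)\le\psi(Q+\eta)+\eta\big\}. \tag{3}$$

Thus $\mathcal C^0$ is the exact RSCP set at level $1-\alpha+\beta$. Our costs are logarithmic in $1/\beta$. Unless $(1-\alpha)(n+1)$ is an integer, a small enough $\beta$ does not change $k$ at all. The RSCP+ threshold of Yan et al. has the form in (3), with $\eta$ of order $\sqrt{\log(1/\beta)/m}$.

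As in that work, test-time noise is drawn after the attack. The attack may depend on everything else, including the true label, the calibration data and the calibration noise.

## 3 HALFSPACE-CORRECTED CONFORMAL PREDICTION

We first strengthen (2) and show how the gain can pay for estimation error. We then construct an estimator whose error is small enough to be paid for in this way. All proofs are in Section S1.

### 3.1 ADVERSARIALLY ROBUST CALIBRATION

Fix $(x,y)$. For a unit vector $u$ and an offset $b\in\mathbb R$, define the signed distance to a hyperplane and the residual of the score:

$$T=\langle u,Z\rangle-b,\qquad R=S(x+\sigma Z,y)-\mathbb I\{T>0\}.$$

We measure the distance from the score to halfspaces by

$$\Delta(x,y)=\inf_{u,b}\bar\ell(u,b),\qquad \bar\ell(u,b)=\mathbb E\big[\,|R|\,(|T|\wedge1)\big].$$

Let $\gamma=(1-e^{-\rho})/4$, which has the order of $\min\{\rho,1\}$.

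**Proposition 1.** *If $\|x'-x\|_2\le\delta$, then*

$$g(x',y)+\gamma\Delta(x',y)\le\psi\big(g(x,y)-\gamma\Delta(x,y)\big). \tag{4}$$

An error of size $\gamma\Delta$ at either point is therefore harmless. Fix a constant $p\in(0,1/6]$, which sets the range of scores that we resolve finely. Call a pair $(g^-,g^+)$ *good* at $(x,y)$ if $g^-\le g(x,y)\le g^+$ and at least one of the following holds:

$$\text{(low) } g^+<2p;\qquad \text{(high) } g^->1-2p;\qquad \text{(fine) } |g^\pm-g(x,y)|\le\gamma\Delta(x,y)+\eta. \tag{5}$$

Algorithm 1 below returns a good pair with high probability. HCCP runs it independently at each calibration pair and lets $\hat Q$ be the $k$th smallest of the values $g^-(X_i,Y_i)$. It then sets $\hat t=\psi(\max\{\hat Q,2p\}+\eta)+\eta$ and outputs

$$\mathcal C_\delta(\tilde x)=\begin{cases}\{y:\ g^+(\tilde x,y)\le\hat t\,\}&\text{if }\hat t\le1-2p,\\ \mathcal Y&\text{otherwise.}\end{cases} \tag{6}$$

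Both confidence bounds are used in the direction that makes the set *smaller*. This reverses the usual practice, and (4) is what makes it valid.

**Theorem 1.** *Let $0<\eta\le\gamma/3$. Each run of Algorithm 1 makes at most*

$$m=C_p\Big(d+\frac1{\gamma\eta}\Big)\log^2\!\Big(\frac\gamma\eta\Big)\log\frac{n+L}{\beta} \tag{7}$$

*forward passes, where $C_p$ depends only on $p$. For every score $S$, all exchangeable data, and every attack of norm at most $\delta$:*

*(a) The set (6) satisfies the coverage requirement (1).*

*(b) With probability at least $1-\beta$, the following implication holds: if $Q\ge2p$ and $\psi(Q+\eta)+\eta\le1-2p$, then*

$$\mathcal C_\delta(\tilde X_{n+1})\subseteq\mathcal C^\eta(\tilde X_{n+1}).$$

*(c) Computing the whole set takes at most $Lm$ passes. For the HPS score it takes at most $m/p$ passes.*

The condition in (b) only excludes thresholds very close to 0 or 1, and coverage does not need it. Solving (7) for $\eta$ gives a slack of order $1/(\gamma m)$, up to logarithms, once $m$ exceeds $d$ by a polylogarithmic factor.

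We next show that both terms in (7) are needed. A *black-box procedure* may be randomized and may depend on all the parameters above. It receives the calibration data and makes at most $M$ forward passes while calibrating, where $M$ is any fixed finite number. It then makes at most $m$ adaptively chosen passes for the test input $\tilde x$. We say it is of *Monte Carlo type* if, at test time, it observes only $\tilde x$ and $m$ independent copies of $(S(\tilde x+\sigma Z,y))_y$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $L\ge2$, $\rho\le1$, $\alpha+\beta\le1/4$ and $p,\eta\le c$. Suppose that, for every score and all i.i.d. data, a black-box procedure satisfies (a) under every attack and satisfies (b) when there is no attack. Then*

$$m\ge c\,\min\Big\{\frac1{\eta^2},\ d+\frac1{\rho\eta}\Big\}.$$

*If the procedure is of Monte Carlo type, then $m\ge c/\eta^2$ in every dimension.*

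### 3.2 THE HALFSPACE-CORRECTED SCORE

A halfspace has known Gaussian mass, so $g(x,y)=\Phi(-b)+\mathbb E R$. We estimate only $\mathbb E R$, and we oversample near the hyperplane. Put

$$\xi=\eta/\gamma,\qquad \omega(T)=(|T|\wedge1)+\xi,\qquad \Gamma=\mathbb E[1/\omega(T)],\qquad W=\Gamma\,\omega(T).$$

Let $\pi_{u,b}$ be the law of $Z$ reweighted by the density $1/W$. It differs from $\mathcal N(0,I_d)$ only along $u$, so sampling from it needs one non-Gaussian scalar. Under $\pi_{u,b}$, the variable $WR$ has mean $\mathbb ER$ and variance at most $\Gamma(\bar\ell(u,b)+\xi)$.

The same samples estimate $v=\mathbb E[Z\,S(x+\sigma Z,y)]$, which suggests a new normal direction. A better halfspace lowers the variance, and a lower variance yields a better halfspace. Algorithm 1 iterates this step.

---

**Algorithm 1** Confidence pair at $(x,y)$

**Parameters:** $\Lambda=\log(1/\xi)$, $\kappa=\gamma/(418\sqrt\Lambda)$, and $K=\lceil\log_2(1/\xi)\rceil$. Let $J$ be the least odd integer with $J\ge8\log(3(n+L)/\beta)$, and set

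$$N_0=\lceil J/p^2\rceil,\qquad N_1=\lceil32\Lambda(d+\Lambda)/p^2\rceil,\qquad N_2=\lceil128\Lambda/(\kappa^2\xi)\rceil.$$

1. Average $S(x+\sigma Z,y)$ over $N_0$ Gaussian samples to get $\bar g$. At test time these passes are shared by all labels. If $\bar g\notin[3p/2,\,1-3p/2]$, return $g^\pm=\bar g\pm p/2$.

2. Otherwise perform $J$ independent repetitions of the following, each starting from $(u,b)=(e_1,0)$.

   (a) Do $K$ rounds. In each, draw $N_1$ fresh samples from $\pi_{u,b}$ and compute
   $$\hat g=\Phi(-b)+\operatorname{avg}(WR),\qquad \hat v=\phi(b)u+\operatorname{avg}(WRZ).$$
   Set $u\leftarrow\hat v/\|\hat v\|$, or $e_1$ if $\hat v=0$. Clip $\hat g$ to $[p,1-p]$ and set $b\leftarrow-\Phi^{-1}(\hat g)$.

   (b) Draw $N_2$ fresh samples from $\pi_{u,b}$ and compute
   $$g^\pm=\Phi(-b)+\operatorname{avg}\Big(W\big[R\pm\kappa|R|(|T|\wedge1)\big]\Big)\pm\kappa\xi.$$

3. Return the median of the $J$ values $g^-$ and the median of the $J$ values $g^+$.

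---

**Proposition 2.** *Let $0<\eta\le\gamma/3$. For every fixed $(x,y)$, Algorithm 1 returns a good pair with probability at least $1-\beta/(n+L)$. It always respects the budget (7).*

A Hoeffding interval of length $\eta$ is also a good pair, at the same confidence, with $O(\eta^{-2}\log((n+L)/\beta))$ passes. Using whichever construction is cheaper gives the following.

**Corollary 1.** *In the setting of Theorem 2, fix $L$ and $p$. The least number of test-time passes with which a black-box procedure can satisfy (a) and (b) is*

$$\min\Big\{\frac1{\eta^2},\ d+\frac{\sigma}{\delta\eta}\Big\},$$

*up to a factor $O\big(\log^2(1/\eta)\log((n+L)/\beta)\big)$.*

For fixed $\delta/\sigma$, and ignoring logarithms, the best slack is thus $m^{-1/2}$ below $m\approx d$ and $m^{-1}$ above it.

## 4 RELATED WORK

### 4.1 CONFORMAL PREDICTION UNDER ATTACK

The closest work is RSCP+ (Yan et al., 2024). From it we take the form of the padded threshold and the device of conformalizing a randomized estimate directly. Zargarbashi et al. (2024) use the distribution function of the noisy score to tighten the certificate. BinCP (Zargarbashi & Bojchevski, 2025) binarizes the score and applies Clopper–Pearson intervals. With a fixed binarization level, exact BinCP is RSCP for a $\{0,1\}$-valued score, so Theorem 1 also improves the order of its finite-sample correction.

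Zargarbashi et al. (2025; 2026) obtain robust guarantees from a single test-time pass. They aim at minimal cost and do not claim to reproduce the exact RSCP sets. All of these methods are of Monte Carlo type. By Theorem 2, no tuning of them achieves (a) and (b) with $o(\eta^{-2})$ passes.

### 4.2 CERTIFIED ADVERSARIAL ROBUSTNESS

Cohen et al. (2019) showed that halfspaces are extremal for Gaussian smoothing, and Proposition 1 keeps the remainder in their Neyman–Pearson argument. Levine et al. (2020) and Mohapatra et al. (2020) enlarge certificates when the smoothed gradient is smaller than that of a halfspace. Voráček (2024) improves the confidence bounds used for Bernoulli samples. We instead trade the gap in the certificate against the variance of the estimator.

Several ingredients come from other areas. The deficit $D$ in Section S1.2, or a close variant, appears in halfspace testing (Matulef et al., 2010) and in quantitative Gaussian isoperimetry (Eldan, 2015). Iterated control variates with geometric convergence go back to Halton (1962); see also Gobet & Maire (2005). Sampling near the current hyperplane is the localization technique of Awasthi et al. (2017), which Diakonikolas et al. (2018) combine with first-moment estimates.

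## 5 CONCLUSIONS AND FUTURE WORK

The RSCP guarantee can be obtained from finitely many forward passes with a slack quadratically smaller than the Monte Carlo error. The gain starts when the number of passes exceeds the dimension, and Theorem 2 shows that it cannot start earlier. Our contribution is theoretical: the constants are large and unoptimized, and we report no experiments. It remains open to determine the exact logarithmic factors, the best dependence on $p$, and whether the factor $L$ in Theorem 1(c) is needed for general scores.

# SUPPLEMENTARY MATERIAL

## S1 SUPPLEMENTARY PROOFS

Rescale so that $\sigma=1$ and $\delta=\rho$, and omit the label when it is fixed. Let $U=\phi\circ\Phi^{-1}$. This function is concave on $[0,1]$, vanishes at the endpoints, and has $U(1/2)=\phi(0)$. Hence

$$U(s)\ge0.79\min\{s,1-s\}. \tag{S1}$$

Since $0\le S\le1$, we have $R\le0$ when $T>0$ and $R\ge0$ when $T\le0$.

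### S1.1 THE STRENGTHENED CERTIFICATE

*Proof of Proposition 1.* Letting $b\to\pm\infty$ shows that $\Delta\le\min\{g,1-g\}$. If $g(x)\in\{0,1\}$, the score is almost everywhere constant and the claim is trivial. So assume $0<g<1$.

Let $r=\|x'-x\|\le\rho$, and for $0\le a\le\gamma$ define

$$F(a)=\Phi^{-1}\big(g(x')+a\Delta(x')\big)-\Phi^{-1}\big(g(x)-a\Delta(x)\big).$$

We must show $F(\gamma)\le\rho$. We first show $F(a)\le r$ for $a=\gamma r/\rho$. This is trivial for $r=0$, so let $r>0$. By concavity of $1-e^{-r}$, we have $4a\le1-e^{-r}$.

Take $u=(x'-x)/r$, and choose $b$ with $\Phi(-b)=g(x)-a\Delta(x)$. Then $\mathbb ER=a\Delta(x)$. The density ratio of $\mathcal N(x',I_d)$ to $\mathcal N(x,I_d)$ at $x+Z$ is $\lambda e^{rT}$, where $\lambda=e^{rb-r^2/2}$. The sign of $R$ therefore gives

$$\Phi(r-b)-g(x')=-\mathbb E[\lambda e^{rT}R]=\lambda\big(\Xi-a\Delta(x)\big),\qquad \Xi=\mathbb E\big[|R|\,|e^{rT}-1|\big]. \tag{S2}$$

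For either sign,

$$|e^{\pm rT}-1|\ge1-e^{-r|T|}\ge(1-e^{-r})(|T|\wedge1).$$

Thus $\Xi\ge4a\Delta(x)$. Moreover, $\lambda\Xi=\mathbb E[\lambda e^{rT}|R|\,|e^{-rT}-1|]$ is an expectation under $\mathcal N(x',I_d)$ involving the same halfspace, so $\lambda\Xi\ge4a\Delta(x')$. The right side of (S2) is then at least $\frac34\lambda\Xi\ge a\Delta(x')$. This says that $F(a)\le r$.

Finally, $\gamma\le1/4$, $\Delta\le\min\{g,1-g\}$ and (S1) give $F'\le2/(0.79\cdot\frac34)\le4$ on $[0,\gamma]$. Since $4\gamma\le\rho$,

$$F(\gamma)\le r+4\gamma(1-r/\rho)\le\rho.\qquad\square$$

### S1.2 THE ESTIMATOR

Fix $x$ with $g=g(x)\in[p,1-p]$. Note that $\xi\le1/3$, so $\Lambda\ge\log3>1$. The iteration is easiest to follow through the unclipped loss

$$\ell(u,b)=\mathbb E[|R||T|]=-\mathbb E[RT]=\mathbb E(Z_1-b)_++bg-\langle u,v\rangle, \tag{S3}$$

which satisfies $\ell\ge\bar\ell$. The function $b\mapsto\mathbb E(Z_1-b)_++bg$ has second derivative $\phi(b)\le0.4$. It attains its minimum $U(g)$ at $b_*=-\Phi^{-1}(g)$. Hence

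$$D:=\min_{u,b}\ell(u,b)=U(g)-\|v\|\ge0.$$

**Lemma S1.** $D\le4\sqrt\Lambda\,(\Delta+\xi)$.

*Proof.* Let $s=\sqrt{2\Lambda}$. Then $\mathbb E(Z_1-s)_+\le\phi(s)\le\xi/2$ and $\Phi(-s)\le\xi/2$. Since $1+2s\le4\sqrt\Lambda$, it suffices to show $D\le(1+2s)(\bar\ell(u,b)+\xi)$ for every $(u,b)$.

If $|b|\le1+s$, then $|T|\le(1+2s)(|T|\wedge1)+(|\langle u,Z\rangle|-s)_+$. Thus $D\le\ell\le(1+2s)\bar\ell+\xi$.

If $b>1+s$, then $T\le-1$ except with probability $\xi/2$, so $\bar\ell\ge g-\xi/2$. Therefore

$$D\le U(g)=\mathbb E[Z_1\mathbb I\{Z_1>b_*\}]\le sg+\xi/2\le s(\bar\ell+\xi/2)+\xi/2.$$

The case $b<-1-s$ follows by replacing $(S,u,b)$ with $(1-S,-u,-b)$. $\square$

**Lemma S2.** *For any $(\hat g,\hat v)\in\mathbb R\times\mathbb R^d$, the update in step 2(a) gives a pair $(u,b)$ with*

$$\ell(u,b)\le3D+p^{-2}\big(|\hat g-g|^2+\|\hat v-v\|^2\big).$$

*Proof.* By (S3) and Taylor's theorem,

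$$\ell(u,b)\le D+0.2(b-b_*)^2+\big(\|v\|-\langle u,v\rangle\big).$$

By (S1), $|b-b_*|\le|\hat g-g|/(0.79p)$. So the middle term is at most $|\hat g-g|^2/p^2$.

If $\|v\|<U(g)/2$, the last term is at most $2\|v\|\le2D$. Otherwise $\|v\|\ge p/3$. Using $\big\|u-v/\|v\|\big\|\le2\|\hat v-v\|/\|v\|$ and $p\le1/6$, the last term is then

$$\frac{\|v\|}2\Big\|u-\frac v{\|v\|}\Big\|^2\le\frac{2\|\hat v-v\|^2}{\|v\|}\le\frac{\|\hat v-v\|^2}{p^2}.\qquad\square$$

**Lemma S3.** *Given the current $(u,b)$, the estimates in one round of step 2(a), before clipping, satisfy*

$$\mathbb E\big[|\hat g-g|^2+\|\hat v-v\|^2\big]\le\tfrac12p^2\big(\ell(u,b)+\xi\big).$$

*Proof.* The density of $T$ is at most $0.4$, so $\Gamma\le1+0.8\log(1+1/\xi)\le2\Lambda$. For any square-integrable function $h$ of $Z$,

$$\mathbb E_{\pi_{u,b}}[WRh]=\mathbb E[Rh],\qquad \mathbb E_{\pi_{u,b}}[(WRh)^2]=\Gamma\,\mathbb E[\omega R^2h^2]\le2\Lambda\,\mathbb E[\omega|R|h^2]. \tag{S4}$$

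Since $\mathbb E[Z\,\mathbb I\{T>0\}]=\phi(b)u$, both estimates are unbiased. Their total variance is at most $2\Lambda\,\mathbb E[\omega|R|(1+\|Z\|^2)]/N_1$.

From $t_+\le4e^{t/4}$ and $\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$, we get $\mathbb E(\|Z\|^2-2d-4\Lambda)_+\le4\xi$. Also $\omega|R|\le2$ and $\mathbb E[\omega|R|]\le\ell+\xi$. Hence

$$\mathbb E[\omega|R|(1+\|Z\|^2)]\le(1+2d+4\Lambda)(\ell+\xi)+8\xi\le8(d+\Lambda)(\ell+\xi).$$

The choice of $N_1$ gives the claim. $\square$

*Proof of Proposition 2.* By Hoeffding's inequality, $|\bar g-g|\le p/2$ except with probability $2e^{-J/2}$. On this event, a pair returned in step 1 is good, being either low or high. If the algorithm continues, then $g\in[p,1-p]$ and the lemmas apply.

Consider one repetition, and let $\ell_j$ be the loss after $j$ rounds. We have $\ell_0\le\mathbb E|Z_1|\le1$. Lemmas S2 and S3 give

$$\mathbb E\ell_{j+1}\le3D+\tfrac12(\mathbb E\ell_j+\xi).$$

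Since $2^{-K}\le\xi$, Lemma S1 yields $\mathbb E\ell_K\le6D+2\xi\le26\sqrt\Lambda(\Delta+\xi)$. By Markov's inequality, with probability at least $7/8$ the final halfspace satisfies

$$2\kappa(\bar\ell+\xi)\le418\,\kappa\sqrt\Lambda\,(\Delta+\xi)=\gamma\Delta+\eta. \tag{S5}$$

Given this halfspace, $g^\pm$ has mean $g\pm\kappa(\bar\ell+\xi)$. By (S4) and $\kappa\le1$, its variance is at most $8\Lambda(\bar\ell+\xi)/N_2$. By Chebyshev's inequality, each of $g^\pm$ is within $\kappa(\bar\ell+\xi)$ of its mean, except with probability

$$\frac{8\Lambda}{N_2\kappa^2(\bar\ell+\xi)}\le\frac{8\Lambda}{N_2\kappa^2\xi}\le\frac1{16}.$$

Together with (S5), this shows that each repetition satisfies

$$g-\gamma\Delta-\eta\le g^-\le g\le g^+\le g+\gamma\Delta+\eta$$

with probability at least $3/4$. By Hoeffding's inequality, a majority of the repetitions do so except with probability $e^{-J/8}$, and then so do the medians. The total failure probability is at most $3e^{-J/8}\le\beta/(n+L)$.

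The number of passes is at most

$$N_0+J(KN_1+N_2)=O\Big(J\Lambda^2\Big(\frac{d+\Lambda}{p^2}+\frac1{\gamma\eta}\Big)\Big).$$

Since $\Lambda\le\gamma/\eta\le1/(\gamma\eta)$, this gives (7). $\square$

### S1.3 COVERAGE AND SET SIZE

*Proof of Theorem 1.* (a) Write $x=X_{n+1}$ and $x'=\tilde X_{n+1}$, and fix the label $Y_{n+1}$. For the analysis only, run Algorithm 1 at the clean test pair with independent noise. The $n+1$ lower bounds are then exchangeable, so

$$\mathbb P[g^-(x)\le\hat Q]\ge\frac{k}{n+1}\ge1-\alpha+\beta.$$

The noise used at $x'$ is independent of the attack. By Proposition 2, the pairs at $x$ and $x'$ are both good except with probability $\beta$. It remains to show that goodness and $g^-(x)\le\hat Q$ imply coverage.

We may assume $\hat t\le1-2p$, since otherwise the set is $\mathcal Y$. Put $q=\max\{\hat Q,2p\}$, so that $q\le\hat t$.

The pair at $x$ is not high, because $g^-(x)\le q\le1-2p$. If it is low, then $g(x)<2p\le q$. If it is fine, then $g(x)-\gamma\Delta(x)\le g^-(x)+\eta$. In both cases $g(x)-\gamma\Delta(x)\le q+\eta$. Proposition 1 now gives

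$$g(x')+\gamma\Delta(x')\le\psi(q+\eta)=\hat t-\eta.$$

In particular, the pair at $x'$ is not high. If it is low, then $g^+(x')<2p\le\hat t$. If it is fine, the last display gives $g^+(x')\le\hat t$. Either way the true label is in the set.

(b) With probability at least $1-\beta$, all $n$ calibration pairs and all $L$ test pairs are good. Then $\hat Q\le Q$. Under the stated condition, $\hat t\le\psi(Q+\eta)+\eta\le1-2p$. Every label in (6) therefore satisfies

$$g(x',y)\le g^+(x',y)\le\psi(Q+\eta)+\eta.$$

(c) The bound $Lm$ is immediate. For HPS, the shared samples in step 1 give $\sum_y(1-\bar g(x',y))=1$. At most $2/(3p)$ labels can then reach step 2, and the total is at most $m+2m/(3p)\le m/p$. $\square$

### S1.4 THE LOWER BOUND

We use Le Cam's two-hypothesis method. It suffices to take $L=2$, since additional labels can be given the constant score 1.

Put $\eta'=2\eta/\phi(4)$. Take $c$ small enough that $\eta'\le1/16$ and $2p\le\Phi(-4)$. If $Q=\Phi(s)$ with $|s|\le2$, then $Q\ge2p$. Because $\Phi'\ge\phi(4)$ on $[-4,4]$, we also have

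$$\psi(Q+\eta)+\eta\le\Phi(s+\rho+\eta')\le1-2p. \tag{S6}$$

For $f:\mathbb R^d\to\{0,1\}$, write $G_f(x)=\Phi^{-1}(\mathbb Ef(x+Z))$. Call two laws $\mu_0,\mu_1$ on such functions *separated* if there are $q\in[0,3/2]$ and $\nu\in(0,1]$ such that:

- under $\mu_0$, each $f$ comes with a point $x_f$ satisfying $\|x_f\|\le\rho$ and $-1\le G_f(x_f)\le q$;
- under $\mu_1$, each $f$ satisfies $G_f(0)\ge q+\rho+\eta'+\nu$.

The *advantage* of a test is the difference between its acceptance probabilities under the two laws.

**Lemma S4.** *A procedure as in Theorem 2 yields, for any separated laws, a test that evaluates $f$ at most $m$ times and has advantage at least $0.45$. If the procedure is of Monte Carlo type, the test uses only $m$ independent copies of $f(Z)$.*

*Proof.* Take disjoint balls of a large radius $r_0$, with centers $o_1,\dots,o_N$. Independently for each $j$, draw a fair bit $B_j$ and then $f_j\sim\mu_{B_j}$. Set $S(z,1)=f_j(z-o_j)$ on ball $j$, and $S(z,1)=0$ outside the balls. Set $S(z,2)=1/2$ everywhere.

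A data point is generated by drawing $j$ uniformly. It equals $(o_j+x_{f_j},1)$ if $B_j=0$, and $(o_j,2)$ if $B_j=1$. The attack moves the input to $o_j$, so it does nothing when $B_j=1$.

As $r_0\to\infty$, the difference $g(o_j+x,1)-\mathbb Ef_j(x+Z)$ tends to zero, uniformly over instances and over $\|x\|\le\rho$. For large $r_0$, every true-label score therefore lies in $[\Phi(-2),\Phi(q+\nu/3)]$, and so does $Q$. Also $g(o_j,1)\ge\Phi(q+\rho+\eta'+2\nu/3)$ whenever $B_j=1$. By (S6), the condition in (b) holds, and $1\notin\mathcal C^\eta(o_j)$ whenever $B_j=1$.

Let $i$ be the index of the test point. Averaging (a) and (b) over instances gives

$$\mathbb P[1\notin\mathcal C_\delta(o_i)\mid B_i=0]\le2\alpha,\qquad \mathbb P[1\in\mathcal C_\delta(o_i)\mid B_i=1]\le2\beta.$$

Given an unknown $f$, the test plants it in a uniformly chosen ball $i$ and simulates everything else. It accepts if $1\in\mathcal C_\delta(o_i)$. It aborts if a calibration point or calibration query falls in ball $i$.

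In the original experiment, $i$ is independent of the instance and the calibration. The abort probability given either value of $B_i$ is thus at most $2(n+M)/N$. The advantage is at least $1-2\alpha-2\beta-4(n+M)/N$, which exceeds $0.49$ for large $N$.

For a procedure of Monte Carlo type, supply $f(Z)$ in place of $S(o_i+Z,1)$. This changes the run with probability at most $m\,\mathbb P[\|Z\|\ge r_0]$, which is below $0.01$ for large $r_0$. $\square$

*Proof of Theorem 2.* In each construction below, the two laws become separated after conditioning each on an event of probability at least $19/20$. Lemma S4 then gives advantage at least $1/3$ for the unconditioned laws. By Pinsker's inequality, the Kullback–Leibler divergence between the two transcripts is at least $2/9$.

*The term $1/(\rho\eta)$.* Let $\theta_0=\min\{\eta'/\rho,\,1/4\}$ and $\theta_1=\theta_0+8\eta'$. Under $\mu_j$, give the cubes of a fine grid independent Bernoulli$(\theta_j)$ marks. Let $f(z)=1$ if $z_1>-\rho$, and otherwise let $f(z)$ be the mark of the cube containing $z$. Take $x_f=-\rho e_1$.

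The variance of $\mathbb E_Zf(x+Z)$ over the marks is at most the largest Gaussian mass of a cube. So, as the mesh tends to zero, we have convergence in probability:

- under $\mu_0$, $G_f(x_f)\to a$, where $\Phi(-a)=(1-\theta_0)/2$;
- under $\mu_1$, $G_f(0)\to a'$, where $\Phi(-a')=(1-\theta_1)\Phi(-\rho)$.

Here $0\le a\le3\theta_0$. We claim that $a'>a+\rho+\eta'$.

Let $H(s)=-\log\Phi(-s)$. Then $H'(0)<1$ and $H''(s)=1-\operatorname{Var}(Z_1\mid Z_1>s)\le1$. Hence

$$\begin{aligned}H(a+\rho+\eta')-H(\rho)&\le H(a)-H(0)+a\rho+4\eta'\\&\le-\log(1-\theta_0)+7\eta'\\&<-\log(1-\theta_1)=H(a')-H(\rho).\end{aligned}$$

This proves the claim, so the conditioned laws are separated for a fine enough grid. Each evaluation reveals at most one new mark. It contributes divergence at most $(8\eta')^2/(\theta_0(1-\theta_0))$. Therefore

$$m\gtrsim\frac{\theta_0}{\eta'^2}\gtrsim\min\Big\{\frac1{\rho\eta},\frac1{\eta^2}\Big\}, \tag{S7}$$

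where $\gtrsim$ hides absolute constants.

*The term $d$.* If $d<676$, (S7) already suffices. Otherwise let $\tau=\max\{8\eta',\,26/\sqrt d\}\le1$. Set

$$f(z)=\mathbb I\{\langle w,z\rangle>-1\},\qquad x_f=-\rho\,w/\|w\|,$$

where $w=V/\sqrt d$ under $\mu_0$ and $w=V/((1+\tau)\sqrt d)$ under $\mu_1$, with $V\sim\mathcal N(0,I_d)$. Then $G_f(0)=1/\|w\|$ and $G_f(x_f)=1/\|w\|-\rho$.

By Chebyshev's inequality, $\big|\|V\|^2/d-1\big|\le\tau/4$ except with probability $32/(d\tau^2)\le1/20$. On this event $\big|\sqrt d/\|V\|-1\big|\le\tau/4$. Under $\mu_1$ we then have $G_f(0)\ge(1+\tau)(1-\tau/4)\ge1+\tau/2$. The conditioned laws are thus separated, with $q=1+\tau/4-\rho$ and $\nu=\tau/8$.

Give the test the exact values $\langle w,z\rangle$. Orthogonalizing its queries and using rotation invariance shows that its transcript can be simulated from $m$ independent centered normal variables. Their standard deviations under the two laws have ratio $1+\tau$. Each contributes divergence $\tau+\tau^2/2-\log(1+\tau)\le\tau^2$. Hence

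$$m\gtrsim\tau^{-2}\gtrsim\min\{d,\eta^{-2}\}. \tag{S8}$$

Taking the larger of (S7) and (S8) proves the first assertion.

*Procedures of Monte Carlo type.* Take $f=\mathbb I\{z_1>-1\}$ with $x_f=-\rho e_1$ under $\mu_0$, and $f=\mathbb I\{z_1>-1-2\eta'\}$ under $\mu_1$. These laws are separated, with $q=1-\rho$ and $\nu=\eta'$. The test sees $m$ Bernoulli variables with mean $\Phi(1)$ or $\Phi(1+2\eta')$. Each contributes divergence $O(\eta^2)$, so $m\gtrsim\eta^{-2}$. $\square$

*Proof of Corollary 1.* The lower bound is Theorem 2. The proofs of Theorem 1(a) and (b) use only the goodness of the pairs, so they also apply to Hoeffding intervals of length $\eta$. This gives the upper bound $\eta^{-2}$, up to the stated factor.

For $\rho\le1$, $\gamma$ has the order of $\rho$. If $\eta\le\gamma/3$, Theorem 1 gives the other upper bound. If $\eta>\gamma/3$, then $\eta^{-2}\le3/(\gamma\eta)$, and the Hoeffding construction already attains it. $\square$
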